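# Tight Bounds on the Gain of Optimal Spectrum Balancing Over Static Spectra With Independent Line States

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal spectrum balancing needs a central controller that knows the whole binder and reoptimizes whenever the binder changes. This paper determines how much that can gain, in average rate, over the best static design, in which each modem sets its spectrum from the state of its own line. Crosstalk is treated as noise. The $N$ line states are independent, and each crosstalk channel is an arbitrary function of the two states involved and of an independent variable attached to the pair. All these variables take finitely many values. With time sharing allowed, the largest possible gain in the rate region is shown to be $\Theta(\log^3 N/\log\log N)$. For the rate sum with integer bitloading and a fixed bit cap, it is $\Theta(\log^2 N/\log\log N)$. The upper bounds hold under total power and mask constraints. They do not depend on the number of tones, the signal-to-noise ratios, or the crosstalk strength. The lower bounds hold even for a fixed channel whose lines only switch on and off. Without independence, the gain in the rate region can approach $N$.**

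***Index Terms*—Digital subscriber line (DSL), dual decomposition, dynamic spectrum management (DSM), graph containers, interference channel, static spectrum management.**

## I. Introduction

Crosstalk ties the data rate of each digital subscriber line (DSL) to the transmit spectra of all the others. Cendrillon *et al.* [1] showed how a spectrum management center (SMC) can optimize these spectra jointly. In their simulations, this optimal spectrum balancing (OSB) clearly outperforms both power back-off and iterative waterfilling [2].

They also noted two drawbacks. An unbundled network has no SMC, and the optimization must be repeated each time a line switches on or off. They therefore asked for simple distributed schemes that come close to OSB across many scenarios.

The simplest distributed scheme is a static one. Each modem reads its spectrum from a table indexed by the state of its own line, as in length-based upstream power back-off [3]. It sends no messages, and its spectrum never reacts to other lines. The tables are prepared offline from a statistical model of the binder. Letting the $N$ lines take turns shows that such a scheme need lose no more than a factor of $N$. What is the true loss?

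This paper answers the question up to a constant factor, for binders with independent line states and independent pairwise coupling variables. The worst-case loss for the average rate region is of order $\log^3N/\log\log N$. For the rate sum with capped integer bitloading, one logarithm disappears. Crosstalk may depend on the line states in any way, so near-far effects of any size are covered.

These results describe growth in $N$. The constants are large, and the bounds are not numerical predictions for a 25-pair binder. The channels that attain them are synthetic. We prove that good tables exist, and make no claim about the cost of finding them.

Earlier distributed methods include autonomous spectrum balancing [4], which protects a virtual reference line, and SCALE [5], which exchanges messages. The centralized problem is NP-hard in general [6]. In wireless networks, local decisions are known to match the centralized scaling law for particular fading models [7]–[9]. When the unknown gains are adversarial, the guaranteed fraction can be as small as $1/N$ [10]. Such ratios go back at least to the study of the value of information in [11]. We know of no earlier tight bound for general channel statistics.

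The closest mathematical work is that of Blais and Seth [12]. Using the container method of Kleitman and Winston [13], they show that a random vertex sample is unlikely to contain a large independent set unless the graph has a large sparse subset. Seth [14] extends the method to sparse subgraphs. Our Algorithm 1 is a weighted container procedure. The further ingredients here are a compression of real-valued power levels that removes all dependence on dynamic range, the treatment of weights and power budgets, and a matching lower bound.

Section II gives the model, and Section III states the results. Section IV constructs the static design, with its two longest proofs placed in the Appendix. Section V shows that the bounds cannot be improved, and Section VI concludes.

## II. System Model

There are $N$ lines and $K$ synchronized tones. On tone $k$, let $s_k^n$ be the transmit power spectral density (PSD) of line $n$, and let $\sigma_k^n>0$ be its noise PSD. Let $g_k^{n,m}\ge0$ be the power gain from transmitter $m$ to receiver $n$. The bitloading and the rate per symbol are

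$$b_k^n=\phi\left(\frac{g_k^{n,n}s_k^n}{\sigma_k^n+\sum_{m\ne n}g_k^{n,m}s_k^m}\right),\qquad R_n=\sum_k b_k^n. \tag{1}$$

The function $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing, right-continuous, and not identically zero, with $\phi(0)=0$. Continuous bitloading, $\phi(\gamma)=\log_2(1+\gamma/\Gamma)$, is one example. Integer bitloading, $\phi(\gamma)=\min(b_{\max},\lfloor\log_2(1+\gamma/\Gamma)\rfloor)$, is another.

The PSDs are real numbers satisfying

$$0\le s_k^n\le s_k^{n,\max},\qquad \sum_k s_k^n\le P_n, \tag{2}$$

where $P_n>0$. Without loss of generality, $s_k^{n,\max}\le P_n$.

The binder is random. Line $n$ has a *state* $X_n$, and each pair of lines has a *coupling variable* $Z_{nm}=Z_{mn}$. We call the model an *ensemble* if the following hold.

1. The variables $X_n$ and $Z_{nm}$, $n<m$, are mutually independent and take finitely many values.
2. The quantities $g_k^{n,n}$, $\sigma_k^n$, $s_k^{n,\max}$, and $P_n$ are functions of $X_n$.
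3. For $m\ne n$, the gain $g_k^{n,m}$ is a function of $(X_n,X_m,Z_{nm})$.

The distributions and functions may differ between lines, and the functions may differ between tones. For example, $X_n$ may record the endpoints of a line, its position in the cable, and whether it is in use. An inactive line has a zero mask. The variable $Z_{nm}$ may record how the coupling of a pair deviates from a nominal model. No bound below depends on the number of values these variables take.

## III. Spectrum Management

### A. Dynamic and Static Policies

A *dynamic policy* chooses all spectra as a function of all states and coupling variables. A *static policy* chooses the spectrum of line $n$ as a function of $X_n$ alone. Both must satisfy (2) in every realization. In both cases the receivers load bits according to (1).

Given weights $w_n(x)\ge0$, let $V_{\rm dyn}(w)$ and $V_{\rm stat}(w)$ be the suprema of

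$$\mathcal E\Big\{\sum_n w_n(X_n)R_n\Big\}$$

over the two kinds of policy. Thus $V_{\rm dyn}$ is the value of solving the spectrum balancing problem exactly for every binder. It bounds every DSM algorithm, centralized or distributed.

A policy has a vector of conditional rates $\mathcal E\{R_n\mid X_n=x\}$, with one entry for each line and each of its states. Let $\mathcal R_{\rm dyn}$ and $\mathcal R_{\rm stat}$ be the closed convex hulls of the nonnegative vectors dominated by such rate vectors. Convex combinations correspond to time sharing on a schedule fixed in advance.

The *gain* of the ensemble is the least $G\ge1$ such that $\mathcal R_{\rm dyn}\subseteq G\,\mathcal R_{\rm stat}$. By the separating hyperplane theorem, this inclusion holds exactly when $V_{\rm dyn}(w)\le G\,V_{\rm stat}(w)$ for all $w$. A bound on the gain therefore protects every line in every state.

### B. Gain of Spectrum Balancing

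For $N\ge3$, put

$$\Lambda(N)\triangleq\frac{(\ln N)^2}{\ln\ln N}.$$

Let $J(w)$ be the number, possibly infinite, of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a number of the form $w_n(x)\phi(\gamma)$.

*Theorem 1:* There is an absolute constant $C$ such that every ensemble with $N\ge3$ lines satisfies, for all weights $w$,

$$V_{\rm dyn}(w)\le C\min\{J(w),\ln N\}\,\Lambda(N)\,V_{\rm stat}(w).$$

*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. For every $\phi$, every sufficiently large $N$, and every integer $1\le J\le(\log_2N)/10$, there are an ensemble with $N$ lines and weights in $\{2^{-1},\dots,2^{-J}\}$ such that

$$V_{\rm dyn}(w)\ge c_0J\Lambda(N)\,V_{\rm stat}(w)>0.$$

This ensemble has one tone and a fixed channel. Its lines are active independently with a common probability.

*Corollary 1:* The supremum of the gain over all $N$-line ensembles is $\Theta(\log^3N/\log\log N)$. For equal weights and integer bitloading with fixed $b_{\max}$, the supremum of $V_{\rm dyn}/V_{\rm stat}$ is $\Theta(\log^2N/\log\log N)$.

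*Proof:* For the first claim, combine Theorem 1 with Theorem 2 at the largest allowed $J$. For the second, take $J=1$ in Theorem 2, and note that unit weights give $J(w)\le1+\log_2b_{\max}$. ■

## IV. Static Spectrum Design

The proof of Theorem 1 has four stages. Section IV-A introduces randomized per-tone rules and turns them into a static policy. Section IV-B prices the power budgets, which separates the tones. Section IV-C compares these rules with a dynamic policy when all transmissions have nearly equal value. Section IV-D adds up the contributions.

Adding permanently silent lines of weight zero changes nothing. We may therefore assume that $N$ exceeds an absolute constant. Define

$$d\triangleq\left\lceil\frac{4000\ln N}{\ln\ln N}\right\rceil,\qquad T\triangleq\lceil4\log_2N\rceil,\qquad L\triangleq16Td. \tag{3}$$

Then $L=O(\Lambda(N))$, $L\le N$, and $d\ge288$.

### A. Safe Rules

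A *type* is a pair $i=(n,x)$ with probability $\mu_i\triangleq\Pr\{X_n=x\}>0$. Write $w_i$ and $P_i$ for its weight and budget. Fix a tone, and write $g_i$, $\sigma_i$, and $s_i^{\max}$ for its direct gain, noise, and mask on that tone.

For an integer $j$, let $\gamma_{i,j}$ be the least $\gamma$ with $w_i\phi(\gamma)\ge2^j$, if there is one. By right-continuity, the minimum is attained and is positive.

A *mode* is a triple $v=(i,j,s)$ with $0<s\le s_i^{\max}$ whose *tolerance*

$$\tau(v)\triangleq g_is/\gamma_{i,j}-\sigma_i$$

is defined and nonnegative. We call $j$ its *class*, and write $j(v)=j$, $s(v)=s$, and $\mu(v)=\mu_i$. A line in mode $v$ earns weighted rate at least $2^j$ on this tone if the crosstalk it receives is at most $\tau(v)$.

For a mode $u$ of line $m$ and a mode $v$ of line $n\ne m$, define

$$a(u,v)\triangleq\min\{1,\ g^{n,m}s(u)/\tau(v)\}.$$

Here $0/0=0$, and a positive number divided by zero is infinite. The gain is evaluated at the states of $u$ and $v$, so $a(u,v)$ is a function of $Z_{nm}$. Let $\bar a(u,v)$ be its mean. For modes of the same line, both are zero. This is the affectance of the link scheduling literature [15]. If the affectances on $v$ sum to less than one, the crosstalk is within its tolerance.

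A *rule* is a finitely supported function $\pi\ge0$ on the modes of a tone, whose sum over the modes of each type is at most one. It is *safe* if

$$\sum_u\mu(u)\pi(u)\,\bar a(u,v)\le\tfrac12\quad\text{whenever }\pi(v)>0. \tag{4}$$

Its *mass* is $\sum_v\mu(v)\pi(v)$, and its *value* is $\sum_v\mu(v)\pi(v)2^{j(v)}$. Every rule of mass at most $1/2$ is safe.

A *plan* gives each tone $k$ a random safe rule $\pi_k$, with finitely many possible outcomes. The value of the plan is the sum of the expected values of its rules. The plan is *feasible* if, for every type $i$,

$$\sum_k\mathcal E\Big\{\sum_{v\text{ of type }i}\pi_k(v)s(v)\Big\}\le P_i. \tag{5}$$

Let $V_{\rm plan}$ be the supremum of the values of feasible plans. The next lemma uses the familiar split into large and small items from randomized rounding; see, e.g., [16].

*Lemma 1:* $V_{\rm stat}\ge(3/64)V_{\rm plan}$.

*Proof:* Take a feasible plan, and draw its rules independently across tones. Given the rules, each type draws at most one tentative mode on each tone, independently, choosing $v$ with probability $\pi_k(v)/4$.

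Call a mode of type $i$ large if $s(v)>P_i/2$, and small otherwise. Each type tosses a fair coin. On heads, it transmits all its small tentative modes, provided that their total power is at most $P_i$. On tails, it transmits its large tentative mode, provided that there is exactly one. Otherwise it is silent. Hence (2) always holds.

Condition on line $n$ having type $i$, on $\pi_k$, and on this type drawing $v$ on tone $k$. By (5) and Markov's inequality, its tentative power on the other tones exceeds $P_i/2$ with probability at most $1/2$. By (4), the tentative modes of the other lines put total affectance at least one on $v$ with probability at most $1/8$.

With probability at least $3/8$, neither event occurs. One side of the coin then causes $v$ to be transmitted, and it earns at least $2^{j(v)}$. The expected weighted rate is thus at least $\frac14\cdot\frac38\cdot\frac12$ times the value of the plan.

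All draws are independent of the binder. Fixing their best outcome gives a deterministic static policy. ■

### B. Dual Decomposition

As in [1], prices decouple the tones. Here they are applied to plans, which form a convex family, so no assumption on the tone spacing is needed.

Given prices $\lambda_i\ge0$, call a mode $(i,j,s)$ *affordable* if $\lambda_is\le2^{j-1}$. Let $U_k$ be the supremum of the values of safe rules on tone $k$ that use only affordable modes.

Under a dynamic policy, a line of type $i$ with $w_ib_k^n\in[2^j,2^{j+1})$ is in mode $(i,j,s_k^n)$, and its crosstalk is within the tolerance of that mode. Let $\alpha_{k,j}$ be the random number of lines whose mode on tone $k$ is affordable and of class $j$.

*Lemma 2:* There are prices such that

$$V_{\rm plan}\ge\sum_i\mu_i\lambda_iP_i+\frac12\sum_kU_k. \tag{6}$$

With these prices, the expected weighted rate of any dynamic policy is at most

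$$4\sum_i\mu_i\lambda_iP_i+2\sum_k\sum_j2^j\mathcal E\{\alpha_{k,j}\}. \tag{7}$$

*Proof:* The value and the powers in (5) range over a convex set as the plan varies. The silent plan satisfies (5) strictly, and $V_{\rm plan}$ is finite by Lemma 1. Lagrange multipliers therefore exist; write them as $\mu_i\lambda_i$. For all safe rules $\pi_1,\dots,\pi_K$,

$$V_{\rm plan}\ge\sum_i\mu_i\lambda_iP_i+\sum_k\sum_{v=(i,j,s)}\mu_i\pi_k(v)(2^j-\lambda_is).$$

Restricting to affordable modes gives (6).

For a dynamic policy, add $4\lambda_i(P_i-\sum_ks_k^n)\ge0$ to the weighted rate of each line $n$, where $i$ is its realized type. If $w_ib_k^n-4\lambda_is_k^n$ is positive and the class is $j$, then $\lambda_is_k^n<2^{j-1}$. The mode is then affordable, and the term is less than $2^{j+1}$. Taking expectations gives (7). ■

### C. Algorithm

Fix a tone. Suppose for now that each type has a *menu* of at most $N^2$ modes. Put

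$$c(u,v)\triangleq\max\{a(u,v),a(v,u)\},$$

and let $\bar c(u,v)$ be its mean over the coupling variable.

In a given binder, a mode is *present* if its line is in the corresponding state. A *sparse set* is a set $S$ of present menu modes, on distinct lines, such that $\sum_{v\in S}c(u,v)\le d$ for every $u\in S$.

Algorithm 1 tries to turn one sparse set, found in one binder, into a safe rule for the whole ensemble. It maintains an intensity $y(v)\ge0$ on the menu modes. Write

$$\|y\|\triangleq\sum_v\mu(v)y(v),\qquad \deg_y(u)\triangleq\sum_v\mu(v)y(v)\,\bar c(u,v).$$

The algorithm selects a few members of $S$ as *references*, and all modes back off to protect them. Their role resembles that of the reference line in [4].

**Algorithm 1** Extraction of a safe rule

*Input:* a sparse set $S$ of size $q$.

Set $y(v)=N^{-3}$ for every menu mode $v$, and set $F=\emptyset$.

**for** rounds $1,\dots,T$

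1. Double $y$.
2. For each type whose intensities sum to more than $L$, mark the type and set those intensities to zero.
3. While some $u\in S\setminus F$ has $\deg_y(u)>L$, add $u$ to $F$ and multiply every $y(v)$ by $1-\bar c(u,v)$.
4. Simultaneously set $y(v)=0$ for all $v$ with $\deg_y(v)>L$.
5. If $\|y\|>q$, **return** $\pi=y/(2L)$.

**end**

Report failure.

By steps 2 and 4, any output is a safe rule, and its mass exceeds $q/(2L)$. The Appendix shows that failure is possible only in an unlikely set of binders. This gives the following bound.

*Lemma 3:* Consider an ensemble of at most $N$ lines, with menus of size at most $N^2$. Let $q$ be a positive integer, and suppose that no safe rule on these menus has mass greater than $q/(2L)$. Then a sparse set of size $q$ exists with probability at most

$$N^{q/(2d)}(2/d)^{q/2}.$$

*Proof:* See the Appendix. ■

A dynamic policy is not confined to small menus. Quantizing its PSDs on a fixed grid would make the bound depend on the dynamic range. Instead, the menus can be built from the states of a few lines in the binder itself, which leads to the following result.

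*Theorem 3:* Fix a tone $k$, a class $j$, and prices. Let $m^*$ be the supremum of the masses of safe rules that use only affordable modes of class $j$. Then every dynamic policy satisfies

$$\mathcal E\{\alpha_{k,j}\}\le9Lm^*.$$

*Proof:* See the Appendix. ■

### D. Proof of Theorem 1

We may assume $J(w)\ge1$. Take the prices of Lemma 2, fix a tone $k$, and put $J'=\min\{J(w),\log_2N+2\}$. We claim that

$$\sum_j2^j\mathcal E\{\alpha_{k,j}\}\le11J'LU_k. \tag{8}$$

If $U_k=0$, there is no affordable mode and the claim is trivial. Otherwise, divide the classes into three ranges.

First consider $2^j>2U_k$. For every type with an affordable mode in this range, select one of the highest class. Let $M$ be the sum of $\mu_i$ over these types. If $M\ge1/2$, using each selected mode with probability $1/(2M)$ would be a safe rule of value greater than $U_k$. Hence $M<1/2$, and it is safe to use every selected mode with probability one. The value of that rule bounds the contribution of this range, which is therefore at most $U_k$.

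Next, the classes with $2^j\le U_k/N$ contribute at most $U_k$, since there are $N$ lines.

At most $J'$ of the remaining classes can occur. By Theorem 3, each contributes at most $9L\,2^jm^*\le9LU_k$. This proves (8).

Combining (6)–(8) with Lemma 1 gives

$$V_{\rm dyn}\le44J'L\,V_{\rm plan}\le1000J'L\,V_{\rm stat}.\qquad■$$

## V. Performance Limits

This section proves Theorem 2. It then shows that independence cannot be dropped from Theorem 1.

### A. Channels From Graphs

Rescale $\phi$ so that $\phi(\gamma_0)=1$ for some $\gamma_0$. Given $\epsilon>0$, choose $\zeta\in(0,1)$ with $\phi(\gamma_0\zeta)\le\epsilon$.

For a graph on the lines, define a single-tone channel with unit noise and direct gains $\gamma_0$. The crosstalk gain is $\zeta^{-2}$ between adjacent lines, and zero otherwise. Active lines have unit mask and budget.

No rate exceeds one, and a dynamic policy can give unit rate to any independent set of active lines. For a static policy, let $A$ be the set of lines that use PSD at least $\zeta$ when active. A line has rate at most $\epsilon$ unless it is active, belongs to $A$, and has no active neighbor in $A$.

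### B. A Clustered Binder

Put $D=\lfloor(\log_2N)/10\rfloor$, which we take to be large, and let $\epsilon=1/N$. The lines form $J\le D$ layers.

- Layer $h$ has weight $2^{-h}$ and consists of $D2^h$ groups.
- Each group consists of $2^{6D}$ clusters.
- Each cluster consists of $2^{2D}$ lines.

This uses at most $2^{10D}\le N$ lines. Any others have zero gains and are ignored. Every line is active with probability $p=D^{-4}2^{-2D}$.

The graph is drawn at random. There are no edges within a cluster. Two distinct clusters, of weights $w$ and $w'$, are *near* if these weights differ by a factor of at most $2D^2$, and *far* otherwise.

- Two near clusters are joined completely with probability $\min(w,w')$, and otherwise not at all.
- For two far clusters, each pair of lines is joined separately with probability $\min(w,w')$.

All choices are independent. This profile of edge probabilities is modeled on Dubins' random graph; see [17].

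### C. Dynamic Performance

Let $\ell=\lfloor D/(5\log_2D)\rfloor$. Call a cluster *full* if at least $\ell$ of its lines are active. This has probability at least

$$\binom{2^{2D}}{\ell}p^\ell(1-p)^{2^{2D}}\ge\tfrac12(D^{-4}/\ell)^\ell\ge2^{-D-1}.$$

Visit the groups in order of decreasing weight. In each, select a full cluster that is joined to no previously selected near cluster, if one exists.

At a group in layer $h$, fewer than $2D2^h$ clusters have been selected. A given cluster avoids the near ones with probability at least $(1-2^{-h})^{2D2^h}\ge2^{-4D}$. The activities and edges in these tests have not been examined before, and they are independent across the clusters of the group. A selection is therefore made with probability at least $1-\exp(-2^{D-1})\ge1/2$.

Take $\ell$ active lines from each selected cluster. Then discard every taken line that is adjacent to a taken line in a heavier, far cluster. For a line in layer $h$, the expected number of such neighbors is at most

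$$\ell\cdot\frac{2D2^h}{2D^2}\cdot2^{-h}=\frac{\ell}{D}\le\frac12.$$

The remaining lines form an independent set. Its weight never exceeds $JD\ell$. Its mean, over both the graph and the activities, is at least $JD\ell/4$.

### D. Static Performance

A static design may be tailored to the graph. The next lemma shows that this is of little help when the activity probability is small.

*Lemma 4:* Take at most $M$ items, where $M\ge2$, with weights $w_i\in\{2^{-1},\dots,2^{-J}\}$. Let $\mathcal P$ be a set of unordered pairs of distinct items, each pair having weight ratio at most $\rho$. Make each pair in $\mathcal P$ an edge independently with probability $\min(w_i,w_j)$. Let $0<\eta\le1/(6\rho\ln M)$. Then, with probability at least $1-2J/M^2$, every vector $z$ with entries in $[0,\eta]$ satisfies

$$\sum_{\{i,j\}\text{ edge}}\max(w_i,w_j)z_iz_j\ \ge\ \frac12\sum_{\{i,j\}\in\mathcal P}w_iw_jz_iz_j-\sum_iw_iz_i. \tag{9}$$

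*Proof:* Let $I_h$ be the set of items with weight in $[2^{-h}/\rho,2^{-h}]$. For $S\subseteq I_h$, let $Y_h(S)$ count the edges in $S$ whose heavier end has weight $2^{-h}$.

A sum $Y$ of independent indicators satisfies $\mathcal E\{e^{-Y}\}\le e^{-\mathcal E\{Y\}/2}$. By Markov's inequality, the bound

$$Y_h(S)\ge\tfrac12\mathcal E\{Y_h(S)\}-3|S|\ln M \tag{10}$$

fails with probability at most $M^{-3|S|}$. Summing over $h$ and nonempty $S$ gives a total failure probability of at most $2J/M^2$.

Both sides of (9) are affine in each $z_i$. It thus suffices to take $z=\eta$ on a set $S$ and zero elsewhere. Apply (10) to $S\cap I_h$, multiply by $2^{-h}\eta^2$, and sum over $h$. The subtracted terms total at most

$$3\eta^2\ln M\sum_{i\in S}2\rho w_i\le\eta\sum_{i\in S}w_i.\qquad■$$

Apply Lemma 4 twice with $M=2^{10D}$. For near pairs of clusters, use $\rho=2D^2$ and $\eta=D^{-4}$. For pairs of lines in far clusters, use $\rho=2^D$ and $\eta=p$. For large $D$, both applications are valid and their combined failure probability is at most $1/8$.

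The failing graphs contribute at most $JD\ell/8$ to the mean in Section V-C. We can therefore fix a graph for which both conclusions hold and

$$V_{\rm dyn}\ge JD\ell/8. \tag{11}$$

Take any static policy and its set $A$. Let $d_A(n)$ be the number of neighbors of line $n$ in $A$. For $t\ge0$, define

$$A_t=\{n\in A:p\,d_A(n)\le t\},\qquad W_t=p\sum_{n\in A_t}w_n.$$

In the cluster version of (9), let $z_i$ be $p$ times the number of lines of $A_t$ in cluster $i$. In the line version, let $z$ equal $p$ on $A_t$ and zero elsewhere.

Together the two versions cover all pairs of lines in different clusters. The sum of $p^2w_nw_m$ over such pairs in $A_t$ is at least $(W_t^2-W_t)/2$, because each cluster contributes at most one to $W_t$. Hence

$$tW_t\ \ge\ p^2\sum_{\{n,m\}\text{ edge in }A_t}\max(w_n,w_m)\ \ge\ \tfrac14(W_t^2-W_t)-2W_t.$$

It follows that $W_t\le4t+9$. The value of the static policy is then at most

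$$N\epsilon+\sum_{n\in A}pw_ne^{-p\,d_A(n)}=1+\int_0^\infty e^{-t}W_t\,dt\le14.$$

With (11), this gives $V_{\rm dyn}/V_{\rm stat}\ge JD\ell/112$. Since $D\ell=\Theta(\Lambda(N))$, Theorem 2 is proved. ■

### E. Dependent States

*Proposition 1:* If the states may be dependent, the supremum of the gain over $N$-line models is exactly $N$.

*Proof:* Any one line can use its best single-user spectrum while the others stay silent. This is a static policy, so the gain is at most $N$.

For the converse, use the complete graph in Section V-A. Fix $M>1$, and draw $\nu\in\{1,\dots,N\}$ with $\Pr\{\nu=n\}=M^n/H$, where $H=\sum_nM^n$. The active lines are $\nu,\dots,N$, and the weights are $w_n=M^{-n}$.

Serving line $\nu$ alone gives value $N/H$. Under a static policy, only the last line $n$ of $A$ can have rate above $\epsilon$. The static value is therefore at most

$$M^{-n}\Pr\{\nu\le n\}+N\epsilon\le\frac{M}{(M-1)H}+N\epsilon.$$

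Let $\epsilon\to0$, and then let $M\to\infty$. ■

Limited dependence is less harmful. Suppose that the lines can be partitioned into $B$ sets, each of which is an ensemble on its own. Silencing lines never harms the others, so one set alone attains at least $V_{\rm dyn}/B$. Theorem 1 then holds with an additional factor $B$.

## VI. Conclusion

For binders with independent line states and coupling variables, the combined benefit of an SMC, full channel knowledge, and continual reoptimization is at most of order $\log^3N/\log\log N$ in the average rate region. For the rate sum with capped integer bitloading, it is at most of order $\log^2N/\log\log N$. Random line activity alone can produce gains of both orders. In the worst case, additional tones, power budgets, and unbounded near-far ratios therefore add only a constant factor.

The lower bounds concern spectra that do not react to other lines. It remains open how much of the gap can be closed by a few rounds of noise measurement, of the kind used in iterative waterfilling.

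## Appendix
## Proofs of Lemma 3 and Theorem 3

### A. Proof of Lemma 3

By hypothesis, Algorithm 1 fails on every sparse set $S$ of size $q$. Put $\epsilon=2T/L=1/(8d)$. We first describe a failed run, and then bound the probability that one exists.

Every round starts with $\|y\|\le q$, so $\|y\|\le2q$ after step 1. Marking type $i$ lowers $\|y\|$ by more than $\mu_iL$. Adding a reference $u$ lowers it by $\deg_y(u)>L$. Over all rounds, therefore,

$$|F|\le\epsilon q,\qquad\sum_{i\text{ marked}}\mu_i\le\epsilon q. \tag{12}$$

Let $B$ be the set of modes that are never set to zero in step 2 or step 4. At the end, $\|y\|\le q$. Since $2^TN^{-3}\ge N\ge L$, we obtain

$$\sum_{v\in B}\mu(v)\prod_{u\in F}\big(1-\bar c(u,v)\big)\le q/L. \tag{13}$$

Call a line *exceptional* if it carries no reference and one of the following holds: its realized type is marked, or it has a present mode $v\in B$ with

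$$\prod_{u\in F}\big(1-c(u,v)\big)\ge\tfrac12. \tag{14}$$

Step 4 never acts on a mode in $S\setminus F$. Each such mode thus belongs to $B$ or has a marked type. Moreover, sparsity gives

$$\sum_{v\in S}\sum_{u\in F}c(u,v)\le d|F|\le q/8.$$

Since $\prod(1-c)\ge1-\sum c$, at most $q/4$ modes of $S$ violate (14). Also $|F|\le q/8$. A failed run therefore has at least $q/2$ exceptional lines.

The *record* of a run lists, for each reference in order, its line, its position in the menu, and its round. By (12), there are at most

$$(1+N^3T)^{\epsilon q}\le N^{4\epsilon q}=N^{q/(2d)}$$

records. A record and the states of its lines determine $F$, $B$, and the marked types. Indeed, the run can be replayed from these data, because its updates use only $\mu$ and $\bar c$.

Fix a record, and condition only on the states of its lines. If the replay is undefined or violates (12) or (13), the record cannot come from a failed run.

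Otherwise, consider a line $n$ outside the record. Whether it is exceptional depends only on $X_n$ and on the coupling variables between $n$ and the reference lines. These events are independent for different $n$.

The references lie on distinct lines, so the product in (14) has mean $\prod_{u\in F}(1-\bar c(u,v))$. By (12), (13), and Markov's inequality, the probabilities of the events sum to at most

$$\epsilon q+2q/L\le2\epsilon q=q/(4d).$$

With $r=\lceil q/2\rceil$, the probability that at least $r$ of them occur is at most

$$\frac{(q/(4d))^r}{r!}\le\Big(\frac{e}{2d}\Big)^{r}\le\Big(\frac2d\Big)^{q/2}.$$

A union bound over the records completes the proof. ■

### B. Proof of Theorem 3

Write $\alpha=\alpha_{k,j}$. The main task is to show that

$$\Pr\{\alpha\ge4q\}\le2^{-q}\quad\text{for all positive integers }q\ge2Lm^*. \tag{15}$$

Steps 2 and 3 below use sampling and basis arguments in the spirit of Clarkson [18]. Step 4 is a sample compression argument [19].

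*Step 1: Logarithmic levels.* Consider a type $i$ that has an affordable mode of class $j$. The PSDs of these modes form an interval $[s_i^-,s_i^+]$, where $s_i^-=\gamma_{i,j}\sigma_i/g_i>0$. The tolerance at PSD $s$ is $\tau_i(s)=\sigma_i(s/s_i^--1)$.

Put $s_i^\circ=\min(2s_i^-,s_i^+)$ and $\beta_i=\tau_i(s_i^\circ)/s_i^\circ$. Then

$$\beta_is\le\tau_i(s)\le2\beta_is\qquad\text{for }s\in[s_i^\circ,s_i^+]. \tag{16}$$

This is trivial if the interval is a point. Otherwise it follows from $\beta_i=\sigma_i/(2s_i^-)$.

We now index these quantities by lines, evaluated at their realized types. Call $\theta=\log_2s$ the *level* of a PSD. Put

$$\theta_n^-=\log_2s_n^\circ,\qquad\theta_n^+=\log_2s_n^+,\qquad\kappa_{mn}=\log_2\frac{g^{n,m}}{4\beta_n}.$$

Here $\kappa_{mn}=-\infty$ if $g^{n,m}=0$, and $\kappa_{mn}=+\infty$ if $g^{n,m}>0=\beta_n$. Let $u$ and $v$ be modes of lines $m$ and $n$ with levels $\theta_m\in[\theta_m^-,\theta_m^+]$ and $\theta_n\in[\theta_n^-,\theta_n^+]$. By (16),

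$$a(u,v)\le4\cdot2^{\theta_m-\theta_n+\kappa_{mn}}. \tag{17}$$

Suppose that $\alpha\ge4q$, and let $S_0$ consist of $4q$ of the lines counted by $\alpha$. Raise each of their PSDs to at least $s_n^\circ$. This at most doubles each PSD and lowers no tolerance. By (16), the resulting levels satisfy

$$\sum_{m\in S_0\setminus\{n\}}2^{\theta_m-\theta_n+\kappa_{mn}}\le1,\qquad n\in S_0.$$

For distinct $m,n\in S_0$, define the nonnegative integer

$$r_{mn}=\min\big\{\lfloor\theta_n-\theta_m-\kappa_{mn}\rfloor,\ \lceil\log_2N\rceil\big\},$$

with $\lfloor\infty\rfloor=\infty$. Then

$$\theta_n\ge\theta_m+\kappa_{mn}+r_{mn},\qquad\sum_{m\in S_0\setminus\{n\}}2^{-r_{mn}}\le3. \tag{18}$$

Call $\theta_m+\kappa_{mn}+r_{mn}$ the *demand* of $m$ on $n$.

*Step 2: Anchors.* Let $\delta=24/d\le1/12$. Make each line of $S_0$ an *anchor* independently with probability $\delta$. Call the other lines of $S_0$ *followers*.

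For a follower $n$, let $\theta_n'$ be the largest of $\theta_n^-$ and the demands of the anchors on $n$. By (18), $\theta_n^-\le\theta_n'\le\theta_n$. An ordered pair $(m,n)$ of distinct followers is *good* if

$$\theta_n'\ge\theta_m'+\kappa_{mn}+r_{mn}, \tag{19}$$

and *bad* otherwise.

If $(m,n)$ is bad, then $\theta_m\ge\theta_m'$ shows that the demand of $m$ on $n$ exceeds that of every anchor. List the other lines of $S_0$ by decreasing demand on $n$. The expected number that precede the first anchor is at most $1/\delta$.

There are thus at most $4q/\delta$ bad pairs in expectation, and $4\delta q$ anchors. Dividing each count by its bound and adding gives a quantity of mean at most two. We can therefore fix a choice with at most $8\delta q$ anchors and at most $8q/\delta$ bad pairs.

*Step 3: A short description of the levels.* Each follower has either $\theta_n'=\theta_n^-$ or

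$$\theta_n'=\theta_t+\kappa_{tn}+r_{tn} \tag{20}$$

for some anchor $t$, which we call its *parent*. Fix one such formula for each follower.

Now regard the levels of the parents as unknowns. Keep the formulas, the integers $r_{mn}$, and the list of good pairs fixed. Impose $\theta_n^-\le\theta_n'\le\theta_n^+$ for all followers, and impose (19) for all good pairs with finite $\kappa_{mn}$.

These are linear inequalities in the unknowns. The original levels satisfy them. The solution set is bounded, because every parent has a follower. Move the unknowns to a vertex of this polytope. The vertex is the unique solution of a system of tight inequalities, with as many equations as there are parents.

Each equation is specified by its kind, at most two followers, their parents if any, and at most three integers in $\{0,\dots,\lceil\log_2N\rceil\}$. For large $N$, there are fewer than $N^5$ such specifications. Call the list of specifications the *code*. It is empty if there are no parents. The number of possible codes is at most

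$$N^{40\delta q}=N^{960q/d}. \tag{21}$$

Every parent is named in the code. The new parent levels are determined by the code, the states of the lines it names, and the coupling variables among those lines.

Given these levels, assign a menu to every unnamed line $n$. It consists of the class-$j$ modes whose level lies in $[\theta_n^-,\theta_n^+]$ and equals either $\theta_n^-$ or $\theta_t+\kappa_{tn}+r$. Here $t$ ranges over the parents and $r$ over $\{0,\dots,\lceil\log_2N\rceil\}$. The menu is empty if the type has no affordable mode of class $j$. Each menu has at most $N^2$ modes.

Delete the anchors and the named lines from $S_0$. At most $24\delta q\le2q$ lines are deleted, so at least $2q$ remain. Each remaining line has a menu mode at its new level $\theta_n'$.

By (17)–(19), the good pairs contribute affectance at most $12$ to each line. The total affectance over all ordered pairs is therefore at most

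$$48q+8q/\delta\le12q/\delta=qd/2.$$

Thus $\sum_u\sum_vc(u,v)\le qd$, and at most $q$ of the modes have $\sum_vc(u,v)>d$. The others contain a sparse set of size $q$.

*Step 4: Union bound.* Fix a code. Condition only on the states of its named lines and on the coupling variables among them. Discard the outcome if the equations are undefined or have no unique solution.

Enlarge the state of each unnamed line to include its coupling variables with the named lines. The enlarged states are independent of one another and of the coupling variables among unnamed lines. The unnamed lines therefore form an ensemble, in which each menu depends only on the enlarged type.

Take any safe rule on these menus, and average it over the added part of the state. Affectances between unnamed lines do not depend on that part. The result is a safe rule of the original ensemble, with the same mass, that uses only affordable modes of class $j$. Its mass is at most $m^*\le q/(2L)$, so Lemma 3 applies.

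By Step 3, the event $\alpha\ge4q$ implies that some code admits a sparse set of size $q$. Using (21) and (3),

$$\Pr\{\alpha\ge4q\}\le\Big(N^{961/d}\sqrt{2/d}\Big)^q\le\Big((\ln N)^{1/4}\sqrt{2/d}\Big)^q\le2^{-q}.$$

This is (15).

*Step 5: The mean.* From (15),

$$\mathcal E\{\alpha\}\le3+4\sum_{q\ge1}\Pr\{\alpha\ge4q\}\le8Lm^*+7.$$

If $m^*\ge1/2$, this is at most $9Lm^*$.

Otherwise, let $M$ be the sum of $\mu_i$ over the types that have an affordable mode of class $j$. Selecting one mode per type and scaling gives a safe rule of mass $\min(M,1/2)$. Since $m^*<1/2$, it follows that $M\le m^*$. Hence $\mathcal E\{\alpha\}\le M\le m^*$. ■
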